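# Pool-based Active Learning of Single-Index Models: Characterizing Label Complexity via the Effective Dimension $d/\log N$

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how the size of an unlabeled pool affects the number of labels needed to learn a Gaussian single-index model efficiently. With random examples in dimension $d$, this number is known to be of order $d+d^{k/2}$, where $k$ is the generative exponent of the model. We show that a pool of $N$ points changes it to $d+(d/\log N)^{k/2}$. A one-pass algorithm attains this bound up to a constant for odd $k$, and up to one logarithmic factor for even $k$. The matching lower bound holds in the active statistical query model. It needs no regularity of the labels, and it allows $\mathrm{poly}(N)$ adaptive queries and the joint selection of tuples of points. Thus polynomial pools save only polylogarithmic factors, and the computational-statistical gap closes at pool size $\exp(\tilde\Theta(d^{1-2/k}))$. In the same model, pools of size $\exp(d^{1-\Omega(1)})$ cannot reproduce the speedup that membership queries give for agnostic learning of halfspaces.

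## 1. Introduction

In a single-index model, the label of a Gaussian input $x\in\mathbb R^d$ depends on $x$ only through one unknown projection $\langle w,x\rangle$. The model includes halfspaces, single neurons and phase retrieval, and its passive theory is well understood (Damian et al., 2024). With unlimited computation, $\tilde O(d)$ random examples determine $w$. Efficient algorithms succeed with $O(d+d^{k/2})$ examples, where $k$ is the generative exponent, and statistical query (SQ) lower bounds match this rate.

Much less is known when the learner chooses which points to label. Queries at arbitrary points can remove computational barriers of this kind (Diakonikolas et al., 2024a). In pool-based active learning (AL), however, the learner must choose among $N$ unlabeled samples. A small pool gives passive learning, and an exponentially large one approximates membership queries. The known lower bounds between these extremes concern biased halfspaces and ReLUs (Diakonikolas et al., 2024b, 2026), for which $k=1$. To our knowledge, it has remained open whether selection from a pool can overcome the $d^{k/2}$ barrier, and how large the pool must be.

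We answer both questions by treating selection as an operation with a budget of $\log N$ nats per label. Its effect is to replace $d$ in the barrier by the effective dimension $D=d/\log N$.

Our first contribution is an algorithm that reads the pool once and learns $w$ with $O(d+D^{k/2})$ labels. For even $k$, the second term carries an extra factor $\log(2D)$. The algorithm spends its budget on points that have unusually large norm and are also shifted along the current estimate.

Our second contribution is a matching lower bound for the active SQ algorithms of Balcan and Feldman (2013). Some computational restriction is unavoidable here, because $\tilde O(d)$ labels suffice without one. The bound holds for every label distribution, including noiseless ones. It therefore extends to any hardness result built from a moment-matching single-index instance, and we illustrate this with agnostic learning of halfspaces.

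## 2. Preliminary

We write $\gamma$ for the standard Gaussian measure in the dimension at hand, $Z$ for a standard normal scalar, and $\sigma$ for the uniform distribution on $S^{d-1}$. The Euclidean and Frobenius norms are $|\cdot|$, and the operator norm is $\|\cdot\|$. The Hermite polynomials $\mathrm{He}_j$ satisfy $\mathbb E\,\mathrm{He}_j(Z)^2=j!$.

### 2.1 Single-Index Models

A *channel* is a Markov kernel $P(\cdot\mid z)$ from $\mathbb R$ to a label space $\mathcal Y$. For an unknown $w\in S^{d-1}$, the label of $x$ is drawn from $P(\cdot\mid\langle w,x\rangle)$, independently across points. Let $Y\sim P(\cdot\mid Z)$, and let $P_Y$ be its law. The *generative exponent* (Damian et al., 2024) is
$$k=\min\{j\ge1:\ \mathbb E[\mathrm{He}_j(Z)\mid Y]\text{ is not almost surely zero}\}.$$
We take the channel to be fixed and known, with $k<\infty$.

### 2.2 Pool-based AL

The learner receives $N$ independent points from $\gamma$. It requests labels of pool points adaptively and returns a unit vector $\hat w$. Its error is $\min\{|\hat w-w|,|\hat w+w|\}$. We call the learner *efficient* if its running time is polynomial in the input size $Nd$.

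### 2.3 Active Statistical Queries

An active statistical query (Balcan and Feldman, 2013) consists of a filter, which selects unlabeled points, and a statistic, which is averaged over the selected points and their labels. We use the variance-sensitive tolerance of Feldman et al. (2017). Following Feldman and Ghazi (2017), we also let queries act on $t$-tuples for a constant $t$. This allows a learner to select, for example, pairs of nearby points.

A *filter* is a measurable $\chi:\mathbb R^{t\times d}\to[0,1]$ with $\mathbb E_\gamma\chi\ge N^{-t}$. It defines the distribution $\nu=\chi\gamma/\mathbb E_\gamma\chi$. A *query* is a filter together with a measurable $\phi:\mathbb R^{t\times d}\times\mathcal Y^t\to[0,1]$. Its true value is $p_w=\mathbb E\,\phi(x,y)$, where $x\sim\nu$ and $y$ lists the labels of the rows of $x$. An oracle with *label parameter* $n$ may return any number within
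$$\max\left\{\frac1n,\sqrt{\frac{p_w(1-p_w)}n}\right\}\tag{1}$$
of $p_w$. This is the accuracy provided by $n$ independent labeled draws, so $n$ is the standard proxy for the number of labels.

## 3. Proposed Method

### 3.1 Idea of the Method

Put $L=\min\{\log N,d\}$ and $D=d/L$. A budget of $L$ nats can shift the mean of a Gaussian by a vector $\mu$ of length about $\sqrt L$. It can also increase the variance of all coordinates by $\theta^2\approx\sqrt{L/d}$.

The increase in variance makes labels informative at low order. The shift amplifies whatever correlation with $w$ the learner already has. Together they let a batch of about $\theta^{-2k}\approx D^{k/2}$ labels double the quantity $b=\langle\mu,w\rangle$. Once $|b|$ reaches a small constant, the labels correlate linearly with the input, and an average of $O(d)$ terms recovers $w$.

### 3.2 Correspondence Between Selection and Gaussian Perturbation

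Two lemmas relate selection to perturbations of the input distribution. The first says that the perturbations above can be realized from the pool. Both are proved in Appendix A.

**Lemma 3.1.** *Let $N\ge16$, $0\le\theta^2\le1/2$, and*
$$\theta^4d+2|\mu|^2\le\tfrac14\log N.\tag{2}$$
*Rejection sampling from $\gamma$ produces a point whose law is within total variation distance $N^{-1/4}$ of $\mathcal N(\mu,(1+\theta^2)I)$. It inspects at most $2\sqrt N$ points in expectation and spends $O(d)$ operations on each.*

The second says that any filter amounts to moving a Gaussian point a short distance.

**Lemma 3.2.** *Let $\nu\le e^{\Lambda}\gamma$ be a probability measure on a Euclidean space, with $\Lambda>0$, and let $k\ge1$. There is a coupling of $x\sim\nu$ and $\xi\sim\gamma$ such that*
$$\mathbb P\left[|x-\xi|>\sqrt{8(k+1)\Lambda}\right]\le e^{-k\Lambda}.$$

### 3.3 Additional Notation

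By the definition of $k$, there is a function $T:\mathcal Y\to[-1,1]$ with $\mathbb E\,T(Y)=0$ and
$$a:=\mathbb E[T(Y)\mathrm{He}_k(Z)]/k!>0.$$
Define the constants
$$M_k=2\,\mathbb E(1+|Z|)^k,\qquad b_*=\frac a{2M_k},\qquad \delta_*=\frac a6\left(\frac{b_*}2\right)^k,\qquad A=\frac{100}{b_*},\qquad K=\frac{22}a.$$
Fix $\kappa>0$ with $\kappa\le b_*^2$ and $(1+4A^2)\kappa^2\le1/8$, and set
$$\theta^2=\frac\kappa{\sqrt D},\qquad J=\lceil2\log_2(1/\theta)\rceil,\qquad n_j=\begin{cases}\lceil K^2\theta^{-2k}\rceil&k\text{ even},\\ \lceil K^2\theta^{-2k}2^{-j}\rceil&k\text{ odd}.\end{cases}$$

### 3.4 Algorithm

Each Gaussian draw below is obtained from unread pool points by Lemma 3.1. The algorithm aborts if (2) fails or the pool runs out. It has three subroutines.

**Step$(\mu,n)$.** Label $n$ points $x_i=\mu+\sqrt{1+\theta^2}\,\xi_i$, where $\xi_i\sim\gamma$. Return $\theta^2n^{-1/2}\sum_iT(y_i)\xi_i$.

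**Probe$(\mu)$.** For $i=\lceil k\log_2d\rceil,\dots,1,0$ in this order, average $T(y)$ over $\lceil2\delta_*^{-2}\log(2d)\rceil$ points from $\mathcal N(2^{-i}\mu,I)$. At the first average of absolute value at least $2\delta_*$, stop and return $2^{-i}\mu$. If there is none, return nothing.

**Finish$(\mu)$.** Label $\lceil400d/(a\delta_*^{k-1}\varepsilon)^2\rceil$ points $x_i=\mu+\xi_i$, where $\varepsilon$ is the target error. Output the unit vector in the direction of $\sum_iT(y_i)\xi_i$.

For $k=1$, the algorithm runs Finish$(0)$. For $k\ge2$, it draws $\mu_0\sim\mathcal N(0,A^2\theta^4I)$ using its own randomness. In round $j=0,\dots,J$ it runs Probe$(\mu_j)$. If this returns a vector $\mu^*$, the algorithm ends with Finish$(\mu^*)$. Otherwise it sets $\mu_{j+1}=\text{Step}(\mu_j,n_j)$. It aborts if no probe returns a vector.

## 4. Theoretical Analysis

### 4.1 Definition of Key Concepts

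The lower bound counts filters and queries separately. A new filter calls for new labels, while a new statistic of points already labeled costs only computation.

**Definition 4.1.** An *$(n,N,Q,F)$ algorithm* is a randomized adaptive algorithm that accesses the data only through the oracle of Section 2.3, with label parameter $n$ and pool size $N$. It makes at most $Q$ queries, which use at most $F$ distinct filters.

**Null value.** The null value of a query is $p=\mathbb E\,\phi(x,y)$, where $x\sim\nu$ and $y\sim P_Y^{\otimes t}$ are independent. It does not depend on $w$. The *null-first oracle* returns $p$ whenever (1) permits this, and returns $p_w$ otherwise.

### 4.2 Upper Bound of Label Complexity

Our first theorem bounds the labels used by the algorithm of Section 3.4. The proof is in Appendix B.1.

**Theorem 4.2.** *For every channel with generative exponent $k$, there are constants $C,d_0$ such that the following holds. Let $d\ge d_0$, $\varepsilon\in(0,1)$ and $N\ge(d/\varepsilon)^{4(k+1)}$, and let $D=\max\{1,d/\log N\}$. For every $w$, the algorithm has error at most $\varepsilon$ with probability at least $0.9$. It requests at most*
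$$C\left(\frac d{\varepsilon^2}+D^{k/2}\right)\ \text{labels for odd }k,\qquad C\left(\frac d{\varepsilon^2}+D^{k/2}\log(2D)\right)\ \text{labels for even }k.$$
*It makes one pass over the pool, stores $O(d)$ numbers, and performs $O(Nd)$ operations and one evaluation of $T$ per label.*

**Comparison with passive learning.** A large pool also gives an efficient learner more time, so one may ask whether time alone explains the saving. The low-degree heuristic predicts that a passive learner with time $e^L$ needs about $d^{k/2}/L^{k/2-1}=L\,D^{k/2}$ labels (Kunisky et al., 2019; Damian et al., 2024). On that prediction, selection saves a further factor of about $L$ in this term. None of our proofs uses this comparison.

### 4.3 Lower Bound of Label Complexity

We first analyze a single filter. A filter can be very informative about a few directions, such as those correlated with its mean. The next theorem confines these directions to one small set that does not depend on the statistic. The proof is in Appendix B.2.

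**Theorem 4.3.** *For all $k,t\ge1$ there is $C=C(k,t)\ge1$ such that the following holds. Suppose that the channel has generative exponent at least $k$. Let $\log d\le\Lambda\le d/C$ with $d\geq 2$, and put $\vartheta=(\Lambda/d)^{1/4}$. For every probability measure $\nu\le e^\Lambda\gamma$ on $\mathbb R^{t\times d}$, there is a set $E_\nu\subseteq S^{d-1}$ with $\sigma(E_\nu)\le e^{-2/\vartheta}$ such that every statistic $\phi$ satisfies*
$$\sigma\left\{w\notin E_\nu:\ |p_w-p|>C\left(\vartheta^k\sqrt p+\vartheta^{2k}\right)\right\}\le e^{-2\Lambda}.$$

This gives the second part of the following lower bound. The first part is an elementary dimension bound. See Appendix B.3.

**Theorem 4.4.** *Let $w\sim\sigma$, with $d\ge2$.*

*(a) Every learner that requests at most $q$ labels, even at arbitrary points, has $\mathbb E\langle\hat w,w\rangle^2\le(q+1)/d$.*

*(b) For all $k,t\ge1$ there is $c=c(k,t)>0$ with the following property. Suppose that the channel has generative exponent at least $k$, and put $\bar D=d/\log(N^tQd)$. If*
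$$\bar D\ge1/c,\qquad F\le\exp(\bar D^{1/4}),\qquad 1\le n\le c\,\bar D^{k/2},$$
*then, with probability at least $0.99$, an $(n,N,Q,F)$ algorithm receives only null values from the null-first oracle. In particular, $|\langle\hat w,w\rangle|\le10/\sqrt d$ with probability at least $0.98$.*

**Interpretation of the conditions.** If $d\le N\le e^d$ and $Q\le N^{O(1)}$, then $\bar D=\Theta(D)$. The bound thus permits as many queries as an efficient learner can make. The condition on $F$ is mild, since a learner with fewer than $\bar D^{k/2}$ labels cannot draw labels from more filters than that. If $\bar D<1/c$, the term $D^{k/2}$ is bounded and part (a) already gives the right order.

**The trade-off.** At constant error, Theorems 4.2 and 4.4 give the label complexity
$$d+\left(\frac d{\log N}\right)^{k/2},$$
up to the stated logarithm for even $k$, with the second term necessary in the SQ sense. For $k\ge3$ there are three regimes.

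| Pool size | Labels, up to logarithmic factors |
|---|---|
| Sufficiently large polynomial in $d$ | $d^{k/2}$ |
| $\exp(d^\beta)$, $0<\beta<1-2/k$ | $d^{(1-\beta)k/2}$ |
| At least $\exp(d^{1-2/k})$ | $d$ |

As in the passive theory, the upper bound concerns an algorithm that works on samples. We do not claim that it tolerates adversarial oracle errors.

### 4.4 Lower Bound for Agnostic Learning

Let $\mathrm{opt}$ be the error of the best halfspace under Gaussian inputs and arbitrary binary labels. With membership queries, error $\mathrm{opt}+\varepsilon$ is attainable using $\mathrm{poly}(d/\varepsilon)$ labels and time $\mathrm{poly}(d/\varepsilon)+2^{\mathrm{poly}(1/\varepsilon)}$ (Diakonikolas et al., 2024a). For active SQ algorithms, even very large pools do not permit a fixed polynomial in $d$. The proof is in Appendix B.4.

**Corollary 4.5.** *Fix $t$, $\beta\in(0,1)$ and a sufficiently small $\varepsilon>0$, and let $d$ be large. Suppose that $N,Q\le\exp(d^\beta)$ and $F\le\mathrm{poly}(d)$. Every $(n,N,Q,F)$ algorithm that agnostically learns halfspaces under $\gamma$ to error $\mathrm{opt}+\varepsilon$ with probability $2/3$, even improperly, has*
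$$n\ge d^{\,\Omega((1-\beta)/\varepsilon^2)}.$$

## 5. Related Work

The passive theory of single-index models relates sample size to Hermite expansions. Ben Arous et al. (2021) analyzed online gradient descent, and Damian et al. (2023) improved its rate by smoothing. Damian et al. (2024) identified the generative exponent and proved the bounds that we extend. Joshi et al. (2025) showed how the norm of a Gaussian input exposes low-order signal. Changes of the input distribution are also known to help, whether through a covariance spike aligned with the target (Ba et al., 2023; Mousavi-Hosseini et al., 2023) or through a random mean shift (Cornacchia et al., 2025). Our algorithm builds on these effects. It has to produce the change of distribution itself, within a budget of $\log N$ nats and without prior alignment.

In AL, homogeneous halfspaces admit exponential savings in the dependence on accuracy (Balcan and Long, 2013). Gajjar et al. (2024) fit Lipschitz single-index models with nearly linear label complexity, leaving computation aside. The closest lower bounds are those of Diakonikolas et al. (2024b, 2026). The ratio $d/\log N$ already appears in their bound for biased halfspaces, whose proof also controls Gram matrices of selected points. Their bounds are unconditional and arise from the scarcity of informative labels. Ours concerns the computational barrier at larger $k$. Sharma (2026) and Wang and Dughmi (2026) also compare pools with membership queries.

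Our lower bound uses high moments over the hidden direction, as do Brennan et al. (2021) and Diakonikolas et al. (2023). The latter removed the finite $\chi^2$ assumption from passive SQ bounds. Applying a passive bound directly to a filtered query costs a factor $N$ in the label parameter, which makes it vacuous once $N\ge d^{k/2}$. Theorem 4.3 reduces this cost to a power of $\log N$.

## 6. Conclusion and Future Work

We showed that a pool of size $N$ changes the computational barrier for Gaussian single-index models from $d^{k/2}$ to $(d/\log N)^{k/2}$. Shifting the mean and increasing the variance of the selected points attains this rate, up to a logarithm for even $k$. No choice of filters improves the rate in the active SQ model.

**Future Work:** Three questions remain. We do not know whether the factor $\log(2D)$ for even $k$ is necessary. Our lower bound does not cover the joint selection of tuples whose size grows with $d$. Finally, the corresponding trade-off for multi-index models is open.

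## Impact Statement

This is a theoretical study of the cost of labeling data. We see no specific societal risk arising from it.

## References

- Ba, J., Erdogdu, M. A., Suzuki, T., Wang, Z., and Wu, D. Learning in the presence of low-dimensional structure: a spiked random matrix perspective. NeurIPS, 2023.
- Balcan, M.-F. and Feldman, V. Statistical active learning algorithms. NeurIPS, 2013.
- Balcan, M.-F. and Long, P. Active and passive learning of linear separators under log-concave distributions. COLT, 2013.
- Ben Arous, G., Gheissari, R., and Jagannath, A. Online stochastic gradient descent on non-convex losses from high-dimensional inference. JMLR, 2021.
- Borell, C. The Brunn–Minkowski inequality in Gauss space. Inventiones Mathematicae, 1975.
- Brennan, M., Bresler, G., Hopkins, S., Li, J., and Schramm, T. Statistical query algorithms and low-degree tests are almost equivalent. COLT, 2021.
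- Chen, W.-K., Dafnis, N., and Paouris, G. Improved Hölder and reverse Hölder inequalities for Gaussian random vectors. Advances in Mathematics, 2015.
- Cornacchia, E., Mikulincer, D., and Mossel, E. Low-dimensional functions are efficiently learnable under randomly biased distributions. COLT, 2025.
- Damian, A., Nichani, E., Ge, R., and Lee, J. D. Smoothing the landscape boosts the signal for SGD. NeurIPS, 2023.
- Damian, A., Pillaud-Vivien, L., Lee, J. D., and Bruna, J. Computational-statistical gaps in Gaussian single-index models. COLT, 2024.
- Davidson, K. and Szarek, S. Local operator theory, random matrices and Banach spaces. Handbook of the Geometry of Banach Spaces, 2001.
- Diakonikolas, I., Kane, D. M., Pittas, T., and Zarifis, N. The optimality of polynomial regression for agnostic learning under Gaussian marginals in the SQ model. COLT, 2021.
- Diakonikolas, I., Kane, D. M., Ren, L., and Sun, Y. SQ lower bounds for non-Gaussian component analysis with weaker assumptions. NeurIPS, 2023.
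- Diakonikolas, I., Kane, D. M., Kontonis, V., Tzamos, C., and Zarifis, N. Agnostically learning multi-index models with queries. FOCS, 2024a.
- Diakonikolas, I., Kane, D. M., and Ma, M. Active learning of general halfspaces: label queries vs membership queries. NeurIPS, 2024b. arXiv:2501.00508.
- Diakonikolas, I., Kane, D. M., and Ma, M. Robust regression of general ReLUs with queries. arXiv:2606.11130, 2026.
- Feldman, V. and Ghazi, B. On the power of learning from $k$-wise queries. ITCS, 2017.
- Feldman, V., Grigorescu, E., Reyzin, L., Vempala, S., and Xiao, Y. Statistical algorithms and a lower bound for detecting planted cliques. Journal of the ACM, 2017.
- Gajjar, A., Tai, W. M., Xu, X., Hegde, C., Musco, C., and Li, Y. Agnostic active learning of single index models with linear sample complexity. COLT, 2024.
- Joshi, N., Koubbi, H., Misiakiewicz, T., and Srebro, N. Learning single-index models via harmonic decomposition. Preprint, 2025.
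- Kunisky, D., Wein, A. S., and Bandeira, A. S. Notes on computational hardness of hypothesis testing: predictions using the low-degree likelihood ratio. Preprint, 2019.
- Mousavi-Hosseini, A., Wu, D., Suzuki, T., and Erdogdu, M. A. Gradient-based feature learning under structured data. NeurIPS, 2023.
- Sharma, D. When can unlabeled data pools replace membership queries? arXiv:2610.41001, 2026.
- Strassen, V. The existence of probability measures with given marginals. Annals of Mathematical Statistics, 1965.
- Vershynin, R. High-Dimensional Probability. Cambridge University Press, 2018.
- Wang, G. and Dughmi, S. On the sample complexity of active learning with membership queries. arXiv:2609.27241, 2026.

## Appendix A. Proofs for Section 3

### A.1 Proof of Lemma 3.1

Let $\psi$ be the density of $\mathcal N(\mu,(1+\theta^2)I)$ with respect to $\gamma$. A Gaussian integral gives
$$\mathbb E_\gamma\psi^2=(1-\theta^4)^{-d/2}\exp\left(\frac{|\mu|^2}{1-\theta^2}\right)\le\exp(\theta^4d+2|\mu|^2)\le N^{1/4}.$$
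Accept a point $x$ with probability $\min\{1,\psi(x)/\sqrt N\}$. Put
$$e_0=\mathbb E_\gamma(\psi-\sqrt N)_+\le\mathbb E_\gamma\psi^2/\sqrt N\le N^{-1/4}.$$
The accepted point has density $\min\{\psi,\sqrt N\}/(1-e_0)$. Both this density and $\psi$ dominate $\min\{\psi,\sqrt N\}$, which has mass $1-e_0$. Their total variation distance is therefore at most $e_0$. The acceptance probability is $(1-e_0)/\sqrt N\ge1/(2\sqrt N)$. ∎

### A.2 Proof of Lemma 3.2

Let $r=\sqrt{8(k+1)\Lambda}$, and let $S^r$ denote the closed $r$-neighborhood of a set $S$. By Strassen's theorem (Strassen, 1965), the coupling exists if $\nu(S)\le\gamma(S^r)+e^{-k\Lambda}$ for all closed $S$.

If $\gamma(S)<e^{-(k+1)\Lambda}$, then $\nu(S)\le e^{-k\Lambda}$. Otherwise we use Gaussian isoperimetry (Borell, 1975) in the following form: for $u,u'\ge0$, $\gamma(S)\ge e^{-u^2/2}$ implies $\gamma(S^{u+u'})\ge1-e^{-u'^2/2}$. Taking $u=u'=r/2$ gives $\gamma(S^r)\ge1-e^{-k\Lambda}$. The condition holds in both cases. ∎

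## Appendix B. Proofs for Section 4

### B.1 Proof of Theorem 4.2

We first assume that all Gaussian draws are exact. For $k=1$, only the analysis of Finish and the final accounting are needed.

**The response function.** Let $g(z)=\int T(y)P(dy\mid z)$ and $h(b)=\mathbb E\,g(b+Z)$. Then $h^{(j)}(b)=\mathbb E[g(b+Z)\mathrm{He}_j(Z)]$, so $|h^{(j)}|\le\sqrt{j!}$. Also $h^{(j)}(0)=0$ for $j<k$, and $h^{(k)}(0)=a\,k!$. Taylor's theorem gives, for all real $b$,
$$|h(b)-ab^k|\le|b|^{k+1},\qquad|h'(b)-kab^{k-1}|\le2|b|^k.\tag{3}$$
Since $b_*\le a/4\le1/4$, for $k\ge2$ and $|b|\le b_*$ we obtain
$$|h(b)|\ge a|b|^k/2,\qquad|h'(b)|\ge a|b|^{k-1}.\tag{4}$$

Let $|b|\le b_*$ and $\rho=\max\{\theta,|b|\}\le b_*$. We claim that
$$|\mathbb E\,h'(b+\theta Z)|\ge\begin{cases}a\rho^{k-1}&k\ge3\text{ odd},\\ a|b|\theta^{k-2}&k\text{ even and }|b|\ge\theta^2/b_*.\end{cases}\tag{5}$$
By (3), the expectation differs from $ka\,\mathbb E(b+\theta Z)^{k-1}$ by at most $M_k\rho^k$. All nonzero terms in the binomial expansion of $\mathbb E(b+\theta Z)^{k-1}$ have the same sign.

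For odd $k$, their sum is at least $\rho^{k-1}$, and $M_k\rho^k\le a\rho^{k-1}$. For even $k$, their sum has absolute value at least $|b|\rho^{k-2}$. In that case $\rho^2\le\theta^2+b^2\le2b_*|b|$, so $M_k\rho^k\le a|b|\rho^{k-2}$. Subtracting the error proves (5).

**One step.** Write $\mu_j=b_jw+\mu_j^\perp$, with $\mu_j^\perp$ orthogonal to $w$, and let $s=\sqrt{1+\theta^2}$. Differentiating the identity $\mathbb E\,g(b+sZ)=\mathbb E\,h(b+\theta Z)$ in $b$ gives $\mathbb E[g(b+sZ)Z]=s\,\mathbb E\,h'(b+\theta Z)$. Hence
$$b_{j+1}=\theta^2\left(s\sqrt{n_j}\;\mathbb E_Zh'(b_j+\theta Z)+\zeta_j\right),\tag{6}$$
where, given the past, $\zeta_j$ has mean zero and variance at most one.

The components of the $\xi_i$ orthogonal to $w$ are independent of the labels. Given the labels, $\mu_{j+1}^\perp$ is therefore a centered Gaussian vector with covariance at most $\theta^4I$.

**The good event.** Consider the following conditions on the rounds that are executed.

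1. $|b_0|\ge\theta^2/b_*$. This fails with probability $\mathbb P[|Z|<0.01]\le0.01$.
2. $|\zeta_j|\le20\cdot2^j$ for all $j$. By Chebyshev's inequality, this fails with probability at most $\sum_j4^{-j}/400<0.01$.
3. $|\mu_j^\perp|^2\le2A^2\theta^4d$ for all $j$. By the $\chi^2$ tail bound, this fails with probability at most $e^{-d/8}$ per round.
4. $|b_j|\le b_*d^k$ for all $j$. We have $\mathbb E|b_0|\le A$ and $\mathbb E|b_{j+1}|\le\sqrt{n_j}=O(d^{k/4})$. By Markov's inequality, this fails with probability $O(d^{-3k/4})$ per round.
5. Every average in Probe is within $\delta_*$ of its mean. By Hoeffding's inequality, this fails with probability at most $1/d$ per average.

There are $O(\log d)$ rounds and $O(\log^2d)$ averages. All five conditions thus hold with probability at least $0.98-o(1)$. We assume them from now on.

**Behavior of Probe.** At scale $i$, the mean of the average is $h(2^{-i}b_j)$. By condition 4, the first scale has $|2^{-i}b_j|\le b_*$. If a scale has $|2^{-i}b_j|\in[b_*/2,b_*]$, then (4) gives $|h(2^{-i}b_j)|\ge3\delta_*$, and the probe stops. Since the scales double, every scale examined has $|2^{-i}b_j|\le b_*$.

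If the probe returns nothing, it follows that $|b_j|<b_*/2$. If it returns $\mu^*$, then $|h(\langle\mu^*,w\rangle)|\ge\delta_*$. As $h(0)=0$ and $|h'|\le1$, this implies
$$\delta_*\le|\langle\mu^*,w\rangle|\le b_*.\tag{7}$$

**Growth.** Suppose that no probe up to round $j$ has returned a vector, so that $|b_j|\le b_*$.

For even $k$, we show by induction that $|b_j|\ge2^j\theta^2/b_*$. Condition 1 is the base case. By (5), (6) and condition 2,
$$|b_{j+1}|\ge22|b_j|-20\cdot2^j\theta^2\ge2^{j+1}\theta^2/b_*.$$

For odd $k\ge3$, we show that $\max\{\theta,|b_j|\}\ge2^j\theta$. The base case is trivial, and
$$|b_{j+1}|\ge22\,\theta^{2-k}2^{-j/2}(2^j\theta)^{k-1}-20\cdot2^j\theta^2\ge2^{j+1}\theta.$$

In either case, reaching round $J$ implies $|b_J|\ge1$. Some probe therefore returns a vector satisfying (7).

**Behavior of Finish.** Let $\bar v$ be the average of the vectors $T(y_i)\xi_i$ in Finish. Its mean is $h'(\langle\mu^*,w\rangle)\,w$, which has length at least $a\delta_*^{k-1}$ by (4) and (7). For $k=1$ the same holds with $\mu^*=0$.

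Each summand has second moment at most $d$. By Chebyshev's inequality, $|\bar v-\mathbb E\bar v|\le a\delta_*^{k-1}\varepsilon/2$ with probability at least $0.99$. The error of $\bar v/|\bar v|$ is then at most $2|\bar v-\mathbb E\bar v|/|\mathbb E\bar v|\le\varepsilon$.

**Labels and pool points.** The calls to Step use $\sum_jn_j$ labels. This is $O(D^{k/2})$ for odd $k$ and $O(D^{k/2}\log(2D))$ for even $k$. The probes use $O(\log^3d)$ labels, and Finish uses $O(d/\varepsilon^2)$. For large $d$, the total is at most $(d/\varepsilon)^{k+1}/100\le N^{1/4}/100$.

On the good event, every mean $\mu$ used for sampling has $|\mu|^2\le1+2A^2\theta^4d$. Since $\theta^4d=\kappa^2L$ and $L\ge16$ for large $d$,
$$\theta^4d+2|\mu|^2\le(1+4A^2)\kappa^2L+2\le L/4.$$
Thus (2) holds for every draw. By Lemma 3.1, replacing the exact draws with rejection sampling adds at most $0.01$ to the failure probability. The expected number of inspected points is at most $N^{3/4}/50$, so the pool runs out with probability $o(1)$. The total failure probability is below $0.1$.

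Only running sums need to be stored, which gives the time and memory bounds. ∎

### B.2 Proof of Theorem 4.3

In this section, $C$ and $c$ denote positive constants that depend only on $k$ and $t$. The hypothesis $\log d\le\Lambda\le d/C$ lets us take $d$ large and $\vartheta$ small. We will use
$$\vartheta^{4k}\ge d^{-k}\ge e^{-k\Lambda}.\tag{8}$$

The proof expands a high moment of $p_w-p$ over independent draws from $\nu$. It needs three lemmas. The first is related to the Gaussian Hölder inequalities of Chen et al. (2015), and we prove it directly.

**Lemma B.1.** *Let $(W_1,\dots,W_m)$ be a centered Gaussian vector with blocks $W_i\in\mathbb R^t$ and covariance $\Sigma$, where $\|\Sigma-I\|\le\eta\le1/4$. Let $f_1,\dots,f_m$ be bounded functions that are orthogonal in $L^2(\gamma)$ to all polynomials of total degree less than $k$. Then*
$$\left|\mathbb E\prod_if_i(W_i)\right|\le\prod_i2^t(4\eta)^{k/2}\|f_i\|_{L^2(\gamma)}.$$

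*Proof.* For $\eta=0$ the left side vanishes. Otherwise write $W=\sqrt{1-\eta}\,\xi+\sqrt\eta\,U$. Here $\xi$ is standard Gaussian, and $U$ is an independent centered Gaussian vector with covariance $(\Sigma-(1-\eta)I)/\eta$, which lies between $0$ and $2I$.

Given $U$, the blocks are independent. The conditional mean of $f_i(W_i)$ is $(\mathsf Of_i)(U_i)$, where $\mathsf O$ is the Ornstein–Uhlenbeck operator that multiplies $\mathrm{He}_\alpha$ by $\eta^{|\alpha|/2}$, with $|\alpha|$ the total degree. Cauchy–Schwarz and Mehler's formula give
$$\begin{aligned}|(\mathsf Of_i)(u)|^2&\le\|f_i\|_{L^2(\gamma)}^2\sum_{|\alpha|\ge k}\eta^{|\alpha|}\frac{\mathrm{He}_\alpha(u)^2}{\alpha!}\\&\le\|f_i\|_{L^2(\gamma)}^2(4\eta)^k\sum_\alpha4^{-|\alpha|}\frac{\mathrm{He}_\alpha(u)^2}{\alpha!}=\|f_i\|_{L^2(\gamma)}^2(4\eta)^k\left(\tfrac{16}{15}\right)^{t/2}e^{|u|^2/5}.\end{aligned}$$
Finally, $\mathbb E\,e^{|U|^2/10}\le(5/3)^{tm/2}$ and $(16/15)^{1/4}(5/3)^{1/2}\le2$. ∎

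The Gram matrix of filtered points need not be close to the identity, since the points may share a common shift. The second lemma shows that it becomes close once the directions of the displacements are damped.

**Lemma B.2.** *Let $m\le C\Lambda$. Let $(\xi_i,v_i)$, $i\le m$, be independent pairs of $t\times d$ matrices with $\xi_i\sim\gamma$ and $|v_i|\le r:=\sqrt{8(k+1)\Lambda}$. Stack them into $tm\times d$ matrices $G$ and $V$. For $1\le j\le2k$, put*
$$\lambda=\frac j{d\vartheta^2},\qquad M=(I+\lambda V^\top V)^{-1},\qquad\eta=\left\|\tfrac1d(G+V)M(G+V)^\top-I\right\|.$$
*Then $\|\eta\|_{L^{km}}\le C\vartheta^2$.*

*Proof.* Let $\Gamma=(I+\lambda VV^\top)^{-1/2}$ and $B=GV^\top\Gamma$. We have $MV^\top=V^\top\Gamma^2$ and $I-M=\lambda V^\top\Gamma^2V$. Therefore
$$(G+V)M(G+V)^\top=GG^\top-\lambda BB^\top+B\Gamma+\Gamma B^\top+VV^\top\Gamma^2.$$
Since $\|\Gamma\|\le1$ and $\|VV^\top\Gamma^2\|\le1/\lambda$,
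$$\eta\le\left\|\tfrac1dGG^\top-I\right\|+\frac{\lambda\|B\|^2+2\|B\|+1/\lambda}d.\tag{9}$$

To bound $B$, take a unit vector $e$ and put $u=\Gamma e$, with blocks $u_i\in\mathbb R^t$. Then $|u|\le1$, $|V^\top u|^2\le1/\lambda$, and $Be=GV^\top u$. The block-diagonal part of $GV^\top$ has norm at most $r\|G\|$.

For the remaining part we use random-subset decoupling (Vershynin, 2018, Section 6.1). Let $S$ be a uniformly random subset of the blocks, and let $\Pi_S$ be the corresponding coordinate projection. The remaining part equals $4\,\mathbb E_S[\Pi_SGV^\top\Pi_{S^c}]$. Also
$$\mathbb E_S|V^\top\Pi_{S^c}u|^2=\tfrac14|V^\top u|^2+\tfrac14\sum_i|v_i^\top u_i|^2\le\tfrac14(1/\lambda+r^2).$$
Let $R_S$ be the norm of $\Pi_SG$ restricted to the span of the rows of the $v_i$ with $i\notin S$. Put $R=(\mathbb E_SR_S^2)^{1/2}$, which does not depend on $e$. Cauchy–Schwarz gives
$$\|B\|\le r\|G\|+2R(\lambda^{-1/2}+r).\tag{10}$$

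For $m_1\le m_2$, the singular values of an $m_1\times m_2$ standard Gaussian matrix lie within $\sqrt{m_1}+z$ of $\sqrt{m_2}$ with probability at least $1-2e^{-z^2/2}$ (Davidson and Szarek, 2001). For fixed $S$, the span defining $R_S$ has dimension at most $tm$ and is independent of $\Pi_SG$. Conditionally on that span, $R_S$ is thus the norm of a standard Gaussian matrix with at most $tm$ rows and columns.

Take $\ell=2km\le C\Lambda$. Integrating the tail bound, and using Jensen's inequality over $S$, yields
$$\|R\|_{L^\ell}\le C\sqrt\Lambda,\qquad\big\|\,\|G\|\,\big\|_{L^\ell}\le C\sqrt d,\qquad\Big\|\,\big\|\tfrac1dGG^\top-I\big\|\,\Big\|_{L^\ell}\le C\vartheta^2.$$
Since $\lambda^{-1/2}\le\sqrt d$, (10) shows that $\|B\|$ has $L^\ell$ norm at most $C\sqrt{\Lambda d}=Cd\vartheta^2$. Substituting into (9) proves the lemma. ∎

The moment calculation will use a Gaussian $w$. The third lemma lets us return to the unit sphere without any continuity assumption on the channel.

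**Lemma B.3.** *Let $\nu\le2e^\Lambda\gamma$ be a probability measure on $\mathbb R^{t\times d}$. Let $f_x:\mathbb R^t\to[-1,1]$ be jointly measurable in $x$ and its argument, and put $\Delta(w)=\mathbb E_{x\sim\nu}f_x(xw)$. For every $s\ge1$,*
$$\mathbb E_{\omega\sim\sigma}(\Delta(s\omega)-\Delta(\omega))^2\le Ce^{3\Lambda}(s-1).$$

*Proof.* Expand the square using independent $x,x'\sim\nu$. The factor $f_{x'}(sx'\omega)-f_{x'}(x'\omega)$ is bounded by $2$ and depends on $\omega$ only through $x'\omega$. It therefore suffices to bound the expected $L^1$ distance between the laws of $(sx\omega,x'\omega)$ and $(x\omega,x'\omega)$, for given $x,x'$. This distance is invariant under a common invertible map. By the triangle inequality, we may scale the $t$ coordinates one at a time.

Consider the coordinate $\langle u,\omega\rangle$, where $u$ is a row of $x$. Let $\Pi$ project onto the orthogonal complement of the other $2t-1$ rows of $x$ and $x'$. Given the other coordinates, $\langle u,\omega\rangle$ is a translate of $|\Pi u||\Pi\omega|$ times a coordinate of a uniform unit vector in dimension $d-2t+1$. Its density $\pi$ is absolutely continuous, unimodal, supported in $[-|u|,|u|]$, and bounded by $\sqrt d/(|\Pi u||\Pi\omega|)$. Scaling by $s$ changes this density in $L^1$ by at most
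$$(\log s)\int|(z\pi(z))'|\,dz\le(s-1)\left(1+\frac{2\sqrt d\,|u|}{|\Pi u||\Pi\omega|}\right).$$

We have $\mathbb E_\omega|\Pi\omega|^{-2}=(d-2)/(d-2t-1)\le4$. The same identity holds for $u/|u|$ when $x,x'$ are standard Gaussian. Since $\nu\otimes\nu\le4e^{2\Lambda}\gamma\otimes\gamma$, the expectation of the last display is at most $C\sqrt d\,e^{2\Lambda}(s-1)$. The lemma follows from $d\le e^\Lambda$. ∎

We now prove the theorem.

**Reduction to bounded displacements.** Take the coupling of Lemma 3.2, and replace $x$ by $\xi$ whenever $|x-\xi|>r$. The new law is at most $2e^\Lambda\gamma$, and it is within total variation distance $e^{-k\Lambda}$ of $\nu$. By (8), this changes $p$ and each $p_w$ by at most $\vartheta^{4k}$, which is absorbed in the claimed bound. We may thus assume that $x=\xi+v$, with $\xi\sim\gamma$ and $|v|\le r$. The coupling does not depend on $\phi$.

**The centered statistic.** Define
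$$p(x)=\int\phi(x,y)\,P_Y^{\otimes t}(dy),\qquad f_x(z)=\int\phi(x,y)\prod_{i=1}^tP(dy_i\mid z_i)-p(x).$$
Then $|f_x|\le1$, $\mathbb E_\gamma f_x=0$, $\|f_x\|_{L^2(\gamma)}^2\le p(x)$, and $\mathbb E\,p(x)=p$. Since $\mathbb E[\mathrm{He}_j(Z)\mid Y]=0$ for $1\le j<k$, the function $f_x$ is orthogonal to all polynomials of total degree less than $k$.

Put $\Delta(w)=\mathbb E\,f_x(xw)$ for all $w\in\mathbb R^d$. On the unit sphere, $\Delta(w)=p_w-p$. Write $\tau=\vartheta^k\sqrt p+\vartheta^{2k}$.

**The exceptional set.** Define
$$\Delta_j(w)=\mathbb E\left[f_x(xw)\,e^{-j|vw|^2/(2\vartheta^2)}\right],\qquad\Delta^\circ=\sum_{j=1}^{2k}(-1)^{j+1}\binom{2k}j\Delta_j.$$
By the binomial theorem,
$$\Delta(w)-\Delta^\circ(w)=\mathbb E\left[f_x(xw)\left(1-e^{-|vw|^2/(2\vartheta^2)}\right)^{2k}\right].$$
For $\omega\in S^{d-1}$ and $1\le s\le\sqrt2$, it follows that
$$|\Delta(s\omega)-\Delta^\circ(s\omega)|\le H(\omega):=\mathbb E_v(|v\omega|/\vartheta)^{4k}.\tag{11}$$

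For an integer $\ell\ge1$, a coordinate of $\omega\sim\sigma$ satisfies $\mathbb E\,\omega_1^{2\ell}\le(2\ell/d)^\ell$. Summing over the rows of $v$ shows that $|v\omega|^2$ has $L^\ell(\sigma)$ norm at most $2\ell r^2/d$. Take $\ell_0=\lceil2/\vartheta\rceil$ and $\ell=2k\ell_0$. Minkowski's inequality and $r^2/d\le C\vartheta^4$ give
$$\|H\|_{L^{\ell_0}(\sigma)}\le\left(\frac{4k\ell_0r^2}{d\vartheta^2}\right)^{2k}\le C_0\vartheta^{2k}$$
for a constant $C_0=C_0(k)$. Set $E_\nu=\{H>eC_0\vartheta^{2k}\}$. This set does not depend on $\phi$. Markov's inequality gives $\sigma(E_\nu)\le e^{-\ell_0}\le e^{-2/\vartheta}$.

**The moment bound.** Let $m$ be an even integer in $[(k+9)\Lambda,(k+9)\Lambda+2]$, and let $w\sim\mathcal N(0,I/d)$. Expand $\Delta_j(w)^m$ using $m$ independent copies $x_i=\xi_i+v_i$, with the notation of Lemma B.2.

Multiplying the density of $w$ by $e^{-j|Vw|^2/(2\vartheta^2)}$ gives $\det(M)^{1/2}$ times the density of $\mathcal N(0,M/d)$. Hence
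$$\mathbb E_w\Delta_j(w)^m=\mathbb E_{G,V}\left[\det(M)^{1/2}\;\mathbb E_{w'\sim\mathcal N(0,M/d)}\prod_{i=1}^mf_{x_i}(x_iw')\right].$$
Here $\det M\le1$, and the covariance of $(x_iw')_{i\le m}$ is within $\eta$ of the identity. We apply Lemma B.1 when $\eta\le1/4$, and bound the product by $1$ otherwise. Cauchy–Schwarz, independence of the $x_i$, Markov's inequality and Lemma B.2 then give
$$\begin{aligned}\mathbb E_w\Delta_j(w)^m&\le2^{tm}\,\mathbb E\left[(4\eta)^{km/2}\prod_i\sqrt{p(x_i)}\right]+\mathbb P[\eta>1/4]\\&\le2^{tm}\left(\mathbb E(4\eta)^{km}\right)^{1/2}p^{m/2}+\mathbb E(4\eta)^{km}\\&\le(C\tau)^m.\end{aligned}$$
Thus $\|\Delta^\circ\|_{L^m}\le C\tau$.

Write $w=s\omega$, where $s=|w|$ is independent of $\omega\sim\sigma$. Markov's inequality and (11) yield a constant $C_1=C_1(k,t)$ with
$$\mathbb P\left[1\le s\le\sqrt2,\ \omega\notin E_\nu,\ |\Delta(s\omega)|>C_1\tau\right]\le e^{-m}.\tag{12}$$

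**Return to the sphere.** Let $\delta=e^{-(k+6)\Lambda}\le1/d$. The density of $s$ is proportional to $s^{d-1}e^{-ds^2/2}$. By Stirling's formula, it is at least $c$ on $[1,1+1/d]$. By (12), there is therefore some $s_0\in[1,1+\delta]$ with
$$\sigma\{\omega\notin E_\nu:|\Delta(s_0\omega)|>C_1\tau\}\le\frac{e^{-m}}{c\delta}\le Ce^{-3\Lambda}.$$
By (8), $\tau^2\ge e^{-k\Lambda}$. Lemma B.3 and Chebyshev's inequality give
$$\sigma\{\omega:|\Delta(s_0\omega)-\Delta(\omega)|>\tau\}\le Ce^{(k+3)\Lambda}\delta=Ce^{-3\Lambda}.$$
For large $d$, the two bounds sum to at most $e^{-2\Lambda}$. This proves the theorem with threshold $(C_1+1)\tau$. ∎

### B.3 Proof of Theorem 4.4

**Part (a).** Assume $q<d$, since otherwise there is nothing to prove. Reveal $\langle w,x\rangle$ at each query, from which the learner can simulate the label, and fix the learner's randomness. Treat $\hat w$ as query number $q+1$. Choose orthonormal vectors $e_1,\dots,e_{q+1}$ successively, so that the first $i$ of them span a space containing the first $i$ queries.

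Each $e_i$ is determined by the earlier coordinates $\langle w,e_1\rangle,\dots,\langle w,e_{i-1}\rangle$. Given these, the rest of $w$ is uniform on a sphere in the orthogonal complement. The $q+1$ coordinates therefore have the same law as fixed coordinates of $w$, and
$$\mathbb E\langle\hat w,w\rangle^2\le\sum_i\mathbb E\langle w,e_i\rangle^2=\frac{q+1}d.$$

**Part (b).** Put $\Lambda=\log(N^tQd)$, so that $\vartheta=\bar D^{-1/4}$ and every filter has $\nu\le e^\Lambda\gamma$. Fix the randomness of the algorithm and run it with null values as answers, cutting it off at its query and filter budgets. This produces a list of queries that does not depend on $w$.

By Theorem 4.3, outside a set of $w$ of measure at most
$$Fe^{-2/\vartheta}+Qe^{-2\Lambda}\le e^{-1/\vartheta}+1/d\le0.01,$$
every query on the list satisfies $|p_w-p|\le C(\vartheta^k\sqrt p+\vartheta^{2k})$. Here we replace $\phi$ by $1-\phi$ where necessary, so that $p\le1/2$. For $c\le1/(64C^2)$, this implies
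$$|p_w-p|\le\frac18\sqrt{\frac pn}+\frac1{64n}.$$

If $p\le16/n$, the right side is at most $1/n$. Otherwise it is at most $0.13\sqrt{p/n}\le p/30$. In that case $p_w(1-p_w)\ge0.4p$, so the right side is below $\sqrt{p_w(1-p_w)/n}$. In both cases, (1) permits the null value.

With probability at least $0.99$, the actual run thus coincides with the null run. The output of the null run is independent of $w$. By Chebyshev's inequality, its inner product with $w$ exceeds $10/\sqrt d$ in absolute value with probability at most $0.01$. ∎

### B.4 Proof of Corollary 4.5

We use the following result of Diakonikolas et al. (2021). For every sufficiently small $\varepsilon$, there are an integer $k=\Omega(1/\varepsilon^2)$ and a function $g:\mathbb R\to[-1,1]$ such that
$$\mathbb E[g(Z)\,\mathrm{sign}(Z)]\ge4\varepsilon,\qquad\mathbb E[g(Z)Z^j]=0\quad(0\le j<k).$$
Consider the channel with labels $\pm1$ and conditional mean $g(z)$. It has generative exponent at least $k$, its marginal $P_Y$ is uniform, and $\mathrm{opt}\le1/2-2\varepsilon$ for every $w$.

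Append to the algorithm one query, with the trivial filter, that asks for the error of its output hypothesis. For this extended algorithm, $\bar D=\Omega(d^{1-\beta})$, and the number of filters is at most $\exp(\bar D^{1/4})$ for large $d$.

Suppose that $n\le n_0:=c\bar D^{k/2}$. The null-first oracle with parameter $n_0$ is also a valid oracle with parameter $n$. Against it, the hypothesis must have error at most $1/2-\varepsilon$ with probability at least $2/3$.

By Theorem 4.4(b), with probability at least $0.99$ the null value $1/2$ is a valid answer to the appended query. The tolerance of that query is at most $n_0^{-1/2}<\varepsilon$ for large $d$. The two events are disjoint, which is a contradiction. Hence $n>c\bar D^{k/2}\ge d^{\,\Omega((1-\beta)/\varepsilon^2)}$. ∎
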